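# A Critical Depth for Residual-Trained Deep Statistical Solvers in Random Media

Claude

*Autonomous unpublished manuscript*

## Abstract

A Deep Statistical Solver (DSS) is a graph neural network trained without labels; for a linear system, its loss is the squared residual. On connected graphs of diameter $\Delta$ with distinguishable nodes, depth $\Delta+2$ is known to allow arbitrary precision. We ask how far this depth can be lowered for discrete Poisson equations whose conductances are independent, uniformly elliptic and of variance bounded below.

We first consider meshes with $D$-dimensional volume growth and a Poincaré inequality, with zero Dirichlet data and a macroscopic source. At depth $k\ll\Delta^{2/(D+2)}$, every DSS, of any width, whose expected loss is at most that of the zero output has relative error tending to 100%.

The exponent is attained on the torus of dimension $D\ge2$, with i.i.d. conductances, a small mass term and a sinusoidal source. There, the unlimited-width minimizer of the expected loss is asymptotically a shrunken copy of the true solution, and its error vanishes if and only if $k\gg\Delta^{2/(D+2)}$. On the same distribution, the supervised optimum is accurate at depth 1, and the optimum of the label-free energy loss is accurate at any depth tending to infinity.

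## 1 Introduction

A neural solver can be trained to imitate precomputed solutions (the *proxy* approach), or trained directly on the violation of the equations. Donon et al. [1] developed the second option for graph neural networks under the name Deep Statistical Solvers. They proved that $\Delta+2$ message-passing steps suffice to approximate the solution map. On discretized Poisson problems, they found that the two kinds of training reach similar accuracy. Their theorem leaves open what training returns when the depth is far below the diameter, which is the usual situation on large meshes.

Known lower bounds on depth, such as those of Loukas [2] and, for power grids, Ravi [3], show that a shallow network cannot *represent* the answer. They do not depend on the training loss, and they give nothing when an accurate shallow network exists. A separate literature studies the defects of residual losses: mismatch between residual and error [4, 5], slow optimization [6], and large sampling error under oscillating coefficients [7]. The last of these uses the fact that a fixed smooth function has a large residual in an oscillating medium. A DSS, however, can adapt its output to all coefficients within distance $k$, and the question is how much this helps.

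The closest lower bounds come from stochastic homogenization. Mourrat [8] bounds the cost of estimating effective coefficients. Lu and Otto [9] bound how well the field of a localized source can be inferred from the medium in a box. Both work with stationary media, and their central-limit factor $k^{D/2}$ reappears below. Neither considers residuals or their minimizers.

The first contribution of this paper is an inequality showing that a local output with a nonzero gradient cannot have a small residual. It needs no stationarity, and it implies that residual training collapses to zero below depth $\Delta^{2/(D+2)}$, or $\sqrt\Delta$ in the plane. The second contribution is an example on the torus in which this is the exact order of the threshold; the upper bound uses a decay estimate of Gloria, Neukamm and Otto [10]. The third is to show that, in this example, the threshold is caused by the loss alone. To our knowledge, this is the first sharp polynomial separation in depth between residual and supervised training of the same architecture.

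Section 2 defines the problems, and Section 3 describes the outputs available at a given depth. Section 4 states the lower bound, Section 5 treats the torus, and Section 6 concludes. Complete proofs are in the appendices.

## 2 Definitions and Problem Statement

### 2.1 Notations and Definitions

**Meshes** A mesh is a finite connected simple graph $(V,E)$ of diameter $\Delta$, with a possibly empty set $\partial\subset V$ of grounded nodes, no two of them adjacent. We write $B_r(z)$ for the closed ball of radius $r$ around $z$. Each edge $e$ has an arbitrary orientation, $\nabla_eg$ is the increment of $g$ along $e$, and $\nabla^*$ is the adjoint of $\nabla$.

**Conductances** Each edge carries a random conductance $a_e\in[\lambda,1]$, where $\lambda>0$. Set
$$(\mathcal Lg)(x)=\sum_{y\sim x}a_{xy}\,(g(x)-g(y))\quad(x\notin\partial),\qquad (\mathcal Lg)(x)=0\quad(x\in\partial).$$
Let $\mathcal E(g,g')=\sum_ea_e\nabla_eg\,\nabla_eg'$. If $g$ vanishes on $\partial$, then $\mathcal E(g,g')=(g,\mathcal Lg')$, where $(\cdot,\cdot)$ is the Euclidean product. The Euclidean norm is $|\cdot|$. A subscript $S\subset V$ restricts a norm to the nodes of $S$, or to the edges with both ends in $S$.

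**Fields** A field $U$ is a square-integrable function of the conductances with values in $\mathbb R^V$. We write
$$\langle U,U'\rangle=\mathbb E(U,U'),\qquad\|U\|^2=\mathbb E|U|^2,\qquad\widetilde U=U-\mathbb EU.$$
A field is *centered* if $\mathbb EU=0$. It is *$k$-local* if each $U(x)$ depends only on the conductances of edges inside $B_k(x)$. The space of $k$-local fields is $\mathcal V_k$.

### 2.2 Problem Statement

**The linear systems** We solve $AU=b$ for a deterministic source $b\ne0$, and write $U^*=A^{-1}b$. There are two cases.

- *Dirichlet problem.* Here $\partial\neq\emptyset$. We set $AU=\mathcal LU$ off $\partial$, while $AU=U$ and $b=0$ on $\partial$. This is the encoding of boundary conditions in [1, Appendix C.2].
- *Periodic problem.* Here $V=(\mathbb Z/L\mathbb Z)^D$ with nearest-neighbor edges, $\partial=\emptyset$, and $A=\mathcal L+L^{-2}I$.

The network receives the matrix $A$. At node $x$ it also receives the external input $\mathbf B_x=(b(x),\mathrm{label}(x))$, where the labels are fixed distinct integers. After a uniformly random renumbering of the nodes, this distribution satisfies the four hypotheses of [1, Theorem 1].

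**Loss and error** The expected loss of [1, eq. (10)] is $\|AU-b\|^2$. We normalize it, and the error, so that both equal 1 for the zero output:
$$\operatorname{loss}(U)=\frac{\|AU-b\|^2}{\|b\|^2},\qquad\operatorname{err}(U)=\frac{\|U-U^*\|}{\|U^*\|}.$$

**Discussion** We place no limit on width, data or optimization time. The failure proved below therefore cannot be repaired by more of any of them.

## 3 The Outputs of a DSS of Given Depth

**Architecture** In [1, Section 3], each node holds a latent vector $H_x$, initially zero. One step computes
$$\sum_{y\sim x}\Phi_\to(H_x,A_{xy},H_y),\qquad\sum_{y\sim x}\Phi_\leftarrow(H_x,A_{yx},H_y),\qquad\Phi_\circ(H_x,A_{xx}),$$
and adds to $H_x$ a function $\Psi$ of these three vectors, of $H_x$ and of $\mathbf B_x$. After $k$ steps, a decoder maps $H_x$ to $U(x)$. The blocks may differ between steps. They are neural networks from a class that approximates continuous functions uniformly on compact sets.

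Let $\mathcal W_k$ be the closure, for $\|\cdot\|$, of the outputs of all DSSs of depth $k\geq1$ and any latent dimension.

**Property 1.** *The sets $\mathcal W_k$ form an increasing sequence of linear spaces that contain the deterministic fields. We have $\mathcal W_k\subset\mathcal V_k$, and $\mathcal V_{k-2}\subset\mathcal W_k$ for $k\ge2$. On the torus with i.i.d. conductances, $\mathcal W_k$ is invariant under translations.*

The proof (Appendix A) is the usual flooding argument, as in [2].

Since $A$ and $A^{-1}$ are bounded, the loss has a unique minimizer $U_k^{\rm res}$ in $\mathcal W_k$. The outputs of any minimizing sequence of networks converge to it.

Training in [1] uses a discounted sum of the losses of all intermediate outputs, and this gives the same limit. Indeed, networks can be run side by side and each step has its own decoder, so the infimum of the sum is the sum of the infima.

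## 4 Shallow Residual-Trained Solvers Collapse to Zero

**Hypotheses on the mesh and the medium** Fix $D\ge1$, $C_0\ge1$ and $\lambda,\nu>0$. We assume:

- *Disorder.* The $a_e\in[\lambda,1]$ are independent, and $\operatorname{Var}a_e\ge\nu$. Their laws may differ.
- *Volume growth.* $\#B_r(z)\le C_0r^D$ for $r\ge1$, and $\#B_r(z)\ge r^D/C_0$ for $1\le r\le\Delta$.
- *Poincaré inequality.* For every ball $B=B_r(z)$ with $r\ge1$ and every $g$ vanishing on $\partial$,
$$|g-c_B(g)|_B\le C_0\,r\,|\nabla g|_{B_{C_0r}(z)}.\tag{P}$$
Here $c_B(g)$ is the average of $g$ on $B$ if $B\cap\partial=\emptyset$, and is $0$ otherwise.

The last two hypotheses are standard. They hold, with $C_0$ depending only on $D$, for the torus and for the box $\{1,\dots,L\}^D$ with its outer neighbors grounded. In this section, $C$ depends only on $D,C_0,\lambda,\nu$.

**Theorem 1.** *Under these hypotheses, for every $k\ge1$ and every $k$-local field $U$ vanishing on $\partial$,*
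$$\|\nabla U\|^2\le Ck^2\,\|\mathbb E\mathcal LU\|^2+Ck^{D+2}\,\|\mathcal LU-\mathbb E\mathcal LU\|^2.\tag{1}$$

For unrestricted fields on a box, the best constant in $\|\nabla U\|^2\le\text{const}\cdot\|\mathcal LU\|^2$ has order $\Delta^2$. For local fields, (1) replaces it by $k^{D+2}$, whatever the size of the mesh.

**Sketch of the proof** (full proof in Appendix B.2) On a ball whose radius is a large multiple of $k$, we compare $U$ with the harmonic function $h$ whose boundary values are those of $\mathbb EU$. For each edge $e$ near the center, we test $\mathcal LU$ against $a_e-\mathbb Ea_e$ times a truncated version of $h$. The truncation produces terms at nodes too far away to see $a_e$, and these have expectation zero. What remains is comparable to the energy of $U$ on $e$. There are about $k^D$ test functions, and they are nearly orthogonal. The Poincaré inequality contributes the other factor $k^2$.

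Call the source *macroscopic* if $\|U^*\|\ge\sigma\Delta^2\|b\|$ for a fixed $\sigma>0$. A constant source inside the box is an example (Appendix B.3).

**Corollary 1.** *Consider a Dirichlet problem satisfying the hypotheses above, with a macroscopic source. Every $U\in\mathcal W_k$ satisfies*
$$\frac{\|U\|}{\|U^*\|}\le\frac C\sigma\Big(1+\sqrt{\operatorname{loss}(U)}\Big)\frac{k^{1+D/2}}{\Delta}.\tag{2}$$
*In particular, if $k=o(\Delta^{2/(D+2)})$, then:*

1. *every sequence of DSSs with bounded $\operatorname{loss}(U)$ has $\operatorname{err}(U)\to1$, and so does $U_k^{\rm res}$;*
2. *every sequence of DSSs with $\operatorname{err}(U)\le1/2$ has $\operatorname{loss}(U)$ at least of order $\Delta^2/k^{D+2}$, which tends to infinity.*

**Discussion** Below the threshold, the residual loss ranks the zero output above every accurate network. Only locality is used, so the corollary also applies to any other message-passing architecture on the same mesh.

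## 5 The Threshold Is Attained on the Torus

In this section we consider the periodic problem with $D\ge2$. The conductances are i.i.d., with a fixed law on $[\lambda,1]$ that is not a point mass. The source is
$$b(x)=L^{-2}\cos(2\pi\,\xi\cdot x/L),\qquad\xi\in\mathbb Z^D\setminus\{0\}\text{ fixed}.$$
The diameter has order $L$. Constants may depend on $D$, $\xi$ and the law. The notation $o(1)$ refers to $L\to\infty$.

### 5.1 Training on the residual

Let $\varepsilon_k=\operatorname{loss}(U_k^{\rm res})$. Let $\beta=6/(3D+4)$, so that $2/(D+2)<\beta<1$.

**Theorem 2.** *There are $c,C>0$ such that, for all large $L$,*
$$c\,\frac{L^2}{k^{D+2}}\le\frac{\varepsilon_k}{1-\varepsilon_k}\le C\,\frac{L^2}{k^{D+2}}\qquad(1\le k\le L^\beta),\tag{3}$$
$$\big\|U_k^{\rm res}-(1-\varepsilon_k)U^*\big\|\le C\sqrt{\min(1,k/L)\,\varepsilon_k(1-\varepsilon_k)}\;\|U^*\|\qquad(k\ge1).\tag{4}$$

**Sketch of the proof** (full proof in Appendices B.4–B.6) The field $AU_k^{\rm res}$ is an orthogonal projection of $b$. By translation invariance, it equals $(1-\varepsilon_k)b$ plus centered noise of short range. Applying $A^{-1}$ averages this noise out, which gives (4). The effect is analogous to attenuation in errors-in-variables regression [11].

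The ratio in (3) is the smallest possible ratio of noise to signal in $AU$. Theorem 1 bounds it from below. An explicit local solver, built from a polynomial approximation of the homogenization corrector, bounds it from above.

**Corollary 2.** *Uniformly in $k$, $\operatorname{err}(U_k^{\rm res})=\varepsilon_k+o(1)$. For a sequence of depths $k=k(L)$:*

1. *the error tends to $0$ if and only if $k/L^{2/(D+2)}\to\infty$;*
2. *the error tends to $1$ if and only if $k/L^{2/(D+2)}\to0$;*
3. *if $L^{1/(D+1)}\ll k\ll L^{2/(D+2)}$, the Pearson correlation of $U_k^{\rm res}$ with $U^*$, pooled over nodes and media, tends to $1$ while the error also tends to $1$.*

Correlation is the measure used for size generalization in [1]. Item 3 shows that it can miss the collapse entirely.

### 5.2 Two other training objectives

Let $U_k^{\rm sup}$ minimize the proxy objective $\|U-U^*\|^2$ over $\mathcal W_k$. Let $U_k^{\rm en}$ minimize the expected energy $\frac12\langle U,AU\rangle-\langle b,U\rangle$ over $\mathcal W_k$, as in the Deep Ritz method [12]. The energy needs no labels and is an admissible loss in the framework of [1].

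**Theorem 3.** *Uniformly in $k\ge1$,*
$$\operatorname{err}(U_k^{\rm sup})=o(1),\qquad\operatorname{err}(U_k^{\rm en})\le Ck^{-D/2}+o(1).$$

The first assertion is a form of classical homogenization [13]: the solution is nearly deterministic, so the network can read it off the node labels. Both assertions follow from our construction (Appendix B.7).

The three objectives have the same unrestricted minimizer $U^*$, but they require different depths.

| Objective | Needs solved examples | Depth giving vanishing error on the torus |
|---|---|---|
| Distance to the solution | yes | $k=1$ suffices |
| Energy | no | any $k\to\infty$ suffices |
| Squared residual | no | $k\gg\Delta^{2/(D+2)}$ is necessary and sufficient |

## 6 Conclusions and Future Work

For the periodic problem of Section 5, and for vanishing relative error, the depth $\Delta+2$ of [1] can be lowered to any depth much larger than $\Delta^{2/(D+2)}$. With the residual loss it can be lowered no further. Collapse below this scale also occurs for Dirichlet problems with a macroscopic source under the hypotheses of Section 4.

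The matching upper bound is proved only on the torus; Dirichlet boundaries would need boundary-layer estimates. We have not determined whether the two constants in (3) can be replaced by a single asymptotic one. Finally, the finite element matrices of [1] have dependent entries, so our theorems do not apply directly to those experiments.

## Broader Impact

This work is theoretical. It gives a reason to report amplitude-sensitive errors alongside correlations when validating learned solvers. It also gives a reason not to select among shallow solvers by residual alone.

## A Proof of Property 1

The mesh is fixed and the inputs range over a compact set. By uniform continuity and induction on the steps, allowing arbitrary continuous blocks does not change $\mathcal W_k$.

Concatenating latent vectors shows that $\mathcal W_k$ is linear. An idle step shows that $\mathcal W_k\subset\mathcal W_{k+1}$. By induction, the latent field after $t$ steps is $t$-local, so $\mathcal W_k\subset\mathcal V_k$.

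For the other inclusion, use the latent space $\mathbb R^V\times\mathbb R^E$. In step 1, each node writes the indicator of its label. This already yields all deterministic fields. In step 2, each node writes $a_e$ in coordinate $e$ for every incident edge $e=xy$, reading it from $A_{xy}$ or $A_{yx}$. In each later step, it adds the $\mathbb R^E$ components of its neighbors to its own.

After $k\geq2$ steps, coordinate $e$ at node $x$ is a known multiple of $a_e$. The multiple is positive if $e$ lies inside $B_{k-2}(x)$. The decoder can thus output any continuous function of the label and of these conductances. Such outputs are dense in $\mathcal V_{k-2}$.

On the torus, define the unitary translation
$$(T_yU)(x;a)=U(x+y;a'),\qquad a'_{e+y}=a_e.$$
If a network outputs $U$, make its blocks $\Psi$ first replace $\mathbf B_x$ by $\mathbf B_{x+y}$. This map on a finite set extends continuously, and the new network outputs $T_yU$. ∎

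## B Mathematical proofs

Write $\zeta_e=a_e-\mathbb Ea_e$, so that $|\zeta_e|\le1$. For an object defined for all $a\in[\lambda,1]^E$, a superscript $e$ means that $a_e$ is replaced by $\mathbb Ea_e$.

### B.1 Two lemmas

**Lemma 1.** *Under the hypotheses of Section 4, there is a constant $K_0$ such that, for $1\le t\le\Delta/K_0$:*

*(a) if $g$ vanishes on $\partial$ and outside $B_t(z)$, then $|g|\le Ct|\nabla g|$;*

*(b) if $Y$ is centered, $t$-local and vanishes on $\partial$, then $\|Y\|\le Ct\|\nabla Y\|$.*

*Proof.* Choose $K_0$ with $C_0^2(2/K_0)^D\le1/4$, and let $B=B_{K_0t}(z)$.

In case (a), Cauchy–Schwarz gives
$$\#B\cdot c_B(g)^2\le\frac{\#B_t(z)}{\#B}\,|g|^2\le\tfrac14|g|^2.$$
Hence $|g|\le2|g-c_B(g)|_B$, and (P) applies.

In case (b), let $z$ be arbitrary. The values $Y(x)$ and $Y(y)$ are independent when $\operatorname{dist}(x,y)>2t$. Therefore
$$\#B\cdot\mathbb E\,c_B(Y)^2\le\frac{C_0(2t)^D}{\#B}\,\|Y\|_B^2\le\tfrac14\|Y\|_B^2.$$
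By (P), $\|Y\|_B^2\le Ct^2\|\nabla Y\|^2_{B_{C_0K_0t}(z)}$. Sum over $z$ and use volume growth. ∎

The next lemma is a discrete version of the $L^2$ bound for Skorokhod integrals [14].

**Lemma 2.** *Let $(g_e)_{e\in I}$ be bounded fields such that $g_e$ does not depend on $a_e$. Then*
$$\Big\|\sum_{e\in I}\zeta_eg_e\Big\|^2\le\sum_{e\in I}\|g_e\|^2+\sum_{e,f\in I,\ e\ne f}\|g_e-g_e^f\|^2.$$

*Proof.* For $e\ne f$,
$$\mathbb E\big[\zeta_e\zeta_f(g_e,g_f)\big]=\mathbb E\big[\zeta_e\zeta_f(g_e-g_e^f,\;g_f-g_f^e)\big].$$
Indeed, each of the three additional scalar products is free of $a_e$ or free of $a_f$, and so contributes zero. The right side is at most $\frac12\|g_e-g_e^f\|^2+\frac12\|g_f-g_f^e\|^2$. Sum over the pairs and add the diagonal terms. ∎

### B.2 Proof of Theorem 1

Let $W=\mathcal LU-\mathbb E\mathcal LU$. Put $r=Kk$, where the integer constant $K\ge3$ is chosen in Step 5. Constants denoted by $c$ or $C$ do not depend on $K$ until then.

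Applying (P) to the whole mesh gives
$$\lambda\|\nabla U\|^2\le\langle U-c_V(U),\mathcal LU\rangle\le C_0\Delta\|\nabla U\|\,\|\mathcal LU\|.$$
This proves (1) if $3r>\Delta/K_0$. Assume from now on that $3r\le\Delta/K_0$.

Define a measure on $V$ by
$$\rho(x)=k^{-2}\,\mathbb E\widetilde U(x)^2+\sum_{e\ni x}\mathbb E(\nabla_eU)^2.$$
By Lemma 1(b), $\rho(V)\le C\|\nabla U\|^2$.

In Steps 1–4, fix a center $z$, omit it from the notation, and put $B^*=B_{3C_0r}$.

**Step 1: harmonic comparison.** For integers $s\in[2r,3r)$, let
$$S_s=\{x:\ s-k\le\operatorname{dist}(z,x)\le s+1\}.$$
Each node lies in at most $k+2$ of these $r$ sets. We can therefore fix $s$ with $\rho(S_s)\le3\rho(B^*)/K$.

Let $Q=B_s\setminus\partial$. By the choice of $K_0$, this is a proper subset of $V$. Let $h$ be the unique function equal to $\mathbb EU$ off $Q$ and satisfying $\mathcal Lh=0$ on $Q$. It vanishes on $\partial$. Since $h$ minimizes $\mathcal E$ given its values off $Q$,
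$$|\nabla h|_{B^*}^2\le\lambda^{-1}|\nabla\mathbb EU|_{B^*}^2\le\lambda^{-1}\|\nabla U\|_{B^*}^2\qquad\text{for every }a\in[\lambda,1]^E.\tag{5}$$

Set
$$\eta(x)=\min\big\{1,\ (\operatorname{dist}(z,x)-s+k)_+/k\big\},\qquad w=U-h-\eta\widetilde U.$$
Then $w$ vanishes off $Q$, so $\mathcal E(w,h)=0$ and
$$\mathcal E(w,w)=(w,\mathcal LU)-\mathcal E(w,\eta\widetilde U).$$
Only edges inside $S_s$ contribute to the last term. On such an edge, with an endpoint $x$,
$$|\nabla_e(\eta\widetilde U)|\le|\nabla_e\widetilde U|+k^{-1}|\widetilde U(x)|.$$
Degrees are at most $C_0$, and Lemma 1(a) gives $|w|\le Cr|\nabla w|$. Since $w=U-h$ on $B_r$, we obtain
$$\|\nabla(U-h)\|_{B_r}^2\le\|\nabla w\|^2\le Cr^2\|\mathcal LU\|_{B^*}^2+CK^{-1}\rho(B^*).\tag{6}$$

**Step 2: an identity from locality.** Let $I$ be the set of edges inside $B_r$. For $e\in I$, put
$$g_e=\big(h^e-c_{B_{2r}}(h^e)\big)\mathbf 1_{B_{2r}},\qquad Y=\sum_{e\in I}\zeta_eg_e.$$
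The field $g_e$ does not depend on $a_e$. It vanishes on $\partial$, because the subtracted constant is zero when $B_{2r}$ meets $\partial$. Hence
$$(g_e,\mathcal LU)=\mathcal E(g_e,U)=(\mathcal L^eg_e,U)+\zeta_e\nabla_eh^e\,\nabla_eU.$$

Now $\mathcal L^eg_e$ vanishes on $B_{2r-1}$. Outside this ball, $U(x)$ does not depend on $a_e$, since $r>k$. Thus $(\mathcal L^eg_e,U)$ is independent of $a_e$.

Multiply by $\zeta_e$, take expectations, and sum over $e$. As $Y$ is centered,
$$\langle Y,W\rangle=\langle Y,\mathcal LU\rangle=\sum_{e\in I}\mathbb E\big[\zeta_e^2\,\nabla_eh^e\,\nabla_eU\big].\tag{7}$$

**Step 3: the norm of $Y$.** By (P) and (5), $\|g_e\|^2\le Cr^2\|\nabla U\|_{B^*}^2$.

For $f\in I\setminus\{e\}$, the function $u=h^e-h^{ef}$ vanishes off $Q$. Harmonicity of $h^{ef}$ and of $h^e$ gives
$$\mathcal E^{ef}(u,u)=\mathcal E^{ef}(u,h^e)=-\zeta_f\nabla_fu\,\nabla_fh^e.$$
So $|\nabla u|\le\lambda^{-1}|\nabla_fh^e|$. By (P), $|g_e-g_e^f|\le Cr|\nabla_fh^e|$. Squaring, summing over $f$ and using (5),
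$$\sum_{f\in I\setminus\{e\}}\|g_e-g_e^f\|^2\le Cr^2\|\nabla U\|_{B^*}^2.$$
Since $\#I\le Cr^D$, Lemma 2 yields
$$\|Y\|^2\le Cr^{D+2}\|\nabla U\|_{B^*}^2.\tag{8}$$

**Step 4: the right side of (7).** Fix $e\in I$. Let $\gamma$ be the function supported in $Q$ such that $\mathcal E^e(\varphi,\gamma)=\nabla_e\varphi$ for all $\varphi$ supported in $Q$. Then
$$\nabla_e\gamma=\mathcal E^e(\gamma,\gamma)\ge(\mathbb Ea_e)(\nabla_e\gamma)^2,$$
so $0\le\nabla_e\gamma\le1/\mathbb Ea_e$.

For the same $\varphi$, we have $\mathcal E^e(\varphi,h^e-h)=\zeta_e\nabla_e\varphi\,\nabla_eh$. Therefore $h^e-h=\zeta_e(\nabla_eh)\gamma$, and
$$\nabla_eh^e=(1+\zeta_e\nabla_e\gamma)\,\nabla_eh.$$
The factor lies between $1$ and $a_e/\mathbb Ea_e$, hence in $[\lambda,1/\lambda]$. Using the independence of $h^e$ and $a_e$,
$$\mathbb E\big[\zeta_e^2\,\nabla_eh^e\,\nabla_eh\big]\ge\lambda\nu\,\mathbb E(\nabla_eh^e)^2\ge\lambda^3\nu\,\mathbb E(\nabla_eh)^2.$$
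Replacing $\nabla_eh$ by $\nabla_eU$ on the left changes it by at most $\lambda^{-1}\mathbb E|\nabla_eh\,\nabla_e(U-h)|$. By (7), Young's inequality and the triangle inequality,
$$\langle Y,W\rangle\ge c\|\nabla U\|_{B_r}^2-C\|\nabla(U-h)\|_{B_r}^2.\tag{9}$$

**Step 5: summation.** The field $Y$ is supported in $B^*$. Combining (6), (8) and (9),
$$\|\nabla U\|_{B_r}^2\le C\Big(K^{-1}\rho(B^*)+r^2\|\mathcal LU\|_{B^*}^2+r^{1+D/2}\|\nabla U\|_{B^*}\|W\|_{B^*}\Big).$$
Each edge lies inside $B_r(z)$ for at least $cr^D$ centers $z$. Each node or edge lies in $B^*$ for at most $Cr^D$ centers. Summing over $z$ and using Cauchy–Schwarz,
$$\|\nabla U\|^2\le CK^{-1}\|\nabla U\|^2+Cr^2\|\mathcal LU\|^2+Cr^{1+D/2}\|\nabla U\|\,\|W\|.$$
Choose $K\ge2C$ to absorb the first term, and apply Young's inequality to the last. Since $\|\mathcal LU\|^2=\|\mathbb E\mathcal LU\|^2+\|W\|^2$, this proves (1). ∎

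### B.3 Proof of Corollary 1

Let $U^\circ=U\mathbf 1_{V\setminus\partial}$, which is $k$-local. Since $AU=U$ on $\partial$, we have $\|U-U^\circ\|\le\|AU\|$. Degrees are bounded, so $\|\mathcal LU^\circ\|\le C\|AU\|$. By (P) on the whole mesh and Theorem 1,
$$\|U\|\le\|AU\|+C_0\Delta\|\nabla U^\circ\|\le C\Delta k^{1+D/2}\|AU\|.$$
Now use $\|AU\|\le(1+\sqrt{\operatorname{loss}(U)})\|b\|$ and the macroscopic condition to obtain (2). Both consequences follow from $|\operatorname{err}(U)-1|\le\|U\|/\|U^*\|$. ∎

To check the example, take $b=1$ inside the box and $g=\operatorname{dist}(\cdot,\partial)$. Cauchy–Schwarz for $\mathcal E$ gives
$$(b,U^*)\ge\frac{(b,g)^2}{\mathcal E(g,g)}\ge cL^{D+2}.$$
Hence $|U^*|\ge cL^2|b|$, and the source is macroscopic.

### B.4 Reduction to one Fourier mode

From here on we work in the setting of Section 5. We divide scalar products by $L^D$ and allow complex fields. Put
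$$\theta=2\pi\xi/L,\qquad\chi(x)=\exp(i\theta\cdot x),\qquad\mathcal S=\{U:\ T_yU=\chi(y)U\text{ for all }y\}.$$
The translations commute with $A$ and $\mathbb E$, and preserve $\mathcal W_k$. The deterministic elements of $\mathcal S$ are the multiples of $\chi$.

For large $L$, every $U\in\mathcal S$ is orthogonal to its complex conjugate, so $\|\operatorname{Re}U\|^2=\frac12\|U\|^2$. The exact solution and the three minimizers are obtained from $b$ by real linear operators that commute with translations. We may therefore take $b=L^{-2}\chi$ without changing any of the ratios in Section 5.

We have $\|\chi\|=1$ and $\|\nabla\chi\|\asymp L^{-1}$. From $A\ge L^{-2}$ and $A\ge\lambda\nabla^*\nabla$,
$$\|A^{-1}\|\le L^2,\qquad\|A^{-1}\nabla^*\|\le CL.\tag{10}$$
Moreover $\langle\chi,A^{-1}\chi\rangle\ge\langle\chi,A\chi\rangle^{-1}\ge cL^2$. Thus $c\le\|U^*\|\le1$.

The field $AU_k^{\rm res}$ is the orthogonal projection of $b$ onto $A\mathcal W_k$, so it belongs to $\mathcal S$. Its squared norm and its scalar product with $b$ both equal $(1-\varepsilon_k)\|b\|^2$. Its mean is a multiple of $b$. Consequently
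$$AU_k^{\rm res}=(1-\varepsilon_k)b+W_k,\qquad\mathbb EW_k=0,\qquad\|W_k\|^2=\varepsilon_k(1-\varepsilon_k)L^{-4}.\tag{11}$$
The field $W_k$ is $(k+1)$-local.

Now let $Z\in\mathcal W_k\cap\mathcal S$ satisfy $\mathbb EAZ\ne0$. Projecting $b$ onto the line spanned by $AZ$ gives $1-\varepsilon_k\ge\|\mathbb EAZ\|^2/\|AZ\|^2$. Equivalently,
$$\omega_k:=\frac{\varepsilon_k}{1-\varepsilon_k}\le\frac{\|AZ-\mathbb EAZ\|^2}{\|\mathbb EAZ\|^2}.\tag{12}$$
For $Z=\chi$, we have $\|AZ\|\le C/L$ and $\|\mathbb EAZ\|\ge L^{-2}$. Hence $\varepsilon_k<1$ and
$$\omega_k\le CL^2\qquad(k\ge1).\tag{13}$$

### B.5 Proof of (4) and of the lower bound in (3)

**Lemma 3.** *Let $Y$ be a centered $t$-local field on the torus, with $t\geq1$, and let $1\le N\le L$ be an integer. Then $Y=Y'+\nabla^*F$ with*
$$\|Y'\|\le C\sqrt{t/N}\,\|Y\|,\qquad\|F\|\le C\sqrt{tN}\,\|Y\|.$$

*Proof.* Let $v$ be a coordinate vector, and let $Y_s(x)=Y(x-sv)$ for $0\le s<N$. Each $Y_s$ is orthogonal to all but at most $4t+1$ of these fields. Put
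$$Y'=\frac1N\sum_sY_s,\qquad G=\sum_s\Big(1-\frac{s+1}N\Big)Y_s.$$
Then $\|Y'\|^2\le(4t+1)\|Y\|^2/N$ and $\|G\|^2\le(4t+1)N\|Y\|^2$. Finally, $Y-Y'=G-G(\cdot-v)$, which equals $\nabla^*F$ for an edge field with $\|F\|=\|G\|$. ∎

**Proof of (4).** By (11), $U_k^{\rm res}-(1-\varepsilon_k)U^*=A^{-1}W_k$. By (10), its norm is at most $L^2\|W_k\|$. By (10) and Lemma 3 with $N=L$, it is also at most $CL^2\sqrt{k/L}\,\|W_k\|$. Substitute the value of $\|W_k\|$ from (11). ∎

**Proof of the lower bound in (3).** Let $Z=U_k^{\rm res}/(1-\varepsilon_k)$. By (11), $AZ=b+W'$, where $W'$ is centered and $\|W'\|^2=\omega_kL^{-4}$.

Since $\mathbb EZ$ is a multiple of $\chi$, we have $\|\mathbb EZ\|\le CL\|\nabla Z\|$. Hence
$$L^{-2}=\langle\chi,AZ\rangle\le\|\nabla\chi\|\,\|\nabla Z\|+L^{-2}\|\mathbb EZ\|\le CL^{-1}\|\nabla Z\|.\tag{14}$$
The mean of $\mathcal LZ$ is $b-L^{-2}\mathbb EZ$. By the two preceding bounds, its norm is at most $CL^{-1}\|\nabla Z\|$. The centered part of $\mathcal LZ$ is $W'-L^{-2}\widetilde Z$, and Lemma 1(b) gives $\|\widetilde Z\|\le Ck\|\nabla Z\|$.

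Apply Theorem 1 to the real and imaginary parts of $Z$:
$$\|\nabla Z\|^2\le C\Big(\frac{k^2}{L^2}+\frac{k^{D+4}}{L^4}\Big)\|\nabla Z\|^2+Ck^{D+2}\omega_kL^{-4}.$$
For $D\ge2$ we have $\beta(D+4)<4$. So the first term is absorbed when $k\le L^\beta$ and $L$ is large. By (14), $\|\nabla Z\|\ge c/L$. Thus $\omega_k\ge cL^2k^{-D-2}$. ∎

### B.6 Proof of the upper bound in (3)

We combine two known devices: spectral approximation of the corrector [15] and a Bloch-wave ansatz [16]. We use polynomial filters so that the resulting fields are exactly local.

**The cited estimate** On $\mathbb Z^D$, let $\mathfrak d(x)=-\sum_za_{x,x+z}\,\theta\cdot z$, where $z$ ranges over the $2D$ unit vectors. This is $\mathcal L$ applied to $x\mapsto\theta\cdot x$. We use the following case of [10, Theorem 1].

*For $D\ge2$ and i.i.d. conductances in $[\lambda,1]$ on $\mathbb Z^D$, for all $t\ge0$,*
$$\mathbb E\big|(\exp(-t\mathcal L)\mathfrak d)(0)\big|^2\le C|\theta|^2(1+t)^{-1-D/2}.$$

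On stationary fields, with squared norm $\mathbb E|U(0)|^2$, the operator $\mathcal L$ is self-adjoint with spectrum in $[0,4D]$. Let $\mu$ be the spectral measure of $\mathfrak d$. Taking $t=1/s$ above gives
$$\mu([0,s])\le CL^{-2}s^{1+D/2}\qquad(s>0).\tag{15}$$

**Local correctors** For $j\ge1$, let $n=1+\lfloor j/D\rfloor$. Define Jackson-type polynomials by
$$p_j(5D\sin^2\vartheta)=\Big(\frac{\sin n\vartheta}{n\sin\vartheta}\Big)^{2D},\qquad q_j(t)=\frac{1-p_j(t)}t.$$
Then $p_j(0)=1$ and $\deg p_j=D(n-1)\le j$. On $(0,5D]$,
$$0\le p_j(t)\le\min\{1,\ C(j^2t)^{-D}\},\qquad0\le q_j(t)\le C\min\{j^2,\ 1/t\}.\tag{16}$$
The bound $q_j\le Cj^2$ follows from Markov's inequality for the derivative of a polynomial.

Put
$$\phi_j=-q_j(\mathcal L)\mathfrak d,\qquad\psi_j=\mathfrak d+\mathcal L\phi_j=p_j(\mathcal L)\mathfrak d.$$
Both fields are stationary and centered. The first is $j$-local, and the second is $(j+1)$-local. By the spectral theorem,
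$$\|\psi_j\|^2=\int p_j^2\,d\mu,\qquad\|\phi_j\|^2=\int q_j^2\,d\mu,\qquad\lambda\|\nabla(\phi_j-\phi_l)\|^2\le\int\frac{(p_j-p_l)^2}t\,d\mu.$$
Sum over dyadic intervals using (15) and (16). For $1\le l\le j$, this gives
$$\|\psi_j\|\le\frac{C}{L}\,j^{-1-D/2},\qquad\|\phi_j\|\le\frac CL\sqrt{\log2j},\qquad\|\nabla(\phi_j-\phi_l)\|\le\frac CL\,l^{-D/2}.\tag{17}$$
Since $\phi_1=0$, we also have $\|\nabla\phi_j\|\le C/L$.

For $j\le L^\beta$ and large $L$, these local formulas define fields on the torus with the same local laws. We use them there.

**The residual of the ansatz** Let $X_j=\chi\,(1+i\phi_j)$. At a node $x$, abbreviate
$$a_z=a_{x,x+z},\qquad\theta_z=\theta\cdot z,\qquad\phi=\phi_j(x),\qquad\phi_z=\phi_j(x+z).$$
Expanding $\exp(i\theta_z)$ gives
$$\chi^{-1}\mathcal LX_j=i\psi_j+P_j+\tfrac12\sum_za_z\theta_z(\phi+\phi_z)+O\Big(L^{-3}+L^{-2}\sum_z|\phi_z|\Big),$$
where
$$P_j=\tfrac12\sum_za_z\theta_z(\theta_z+\phi_z-\phi).$$

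By stationarity,
$$\mathbb EP_j=\tfrac12\sum_z\mathbb E\big[a_z(\theta_z+\phi_z-\phi)^2\big]-\langle\phi_j,\psi_j\rangle.$$
This is nonnegative, because $\langle\phi_j,\psi_j\rangle=-\int p_jq_j\,d\mu\le0$. Thus $\kappa_j:=L^{-2}+\mathbb EP_j\ge L^{-2}$.

The expression $\frac14a_z\theta_z(\phi+\phi_z)(\chi(x)+\chi(x+z))$ changes sign when the two ends of the edge are exchanged. Its sum over $z$ therefore has the form $\nabla^*F$. This sum differs from $\frac12\chi\sum_za_z\theta_z(\phi+\phi_z)$ by $O(L^{-2}\sum_z|\phi+\phi_z|)$. Collecting terms,
$$AX_j=\kappa_j\chi+i\chi\psi_j+R_j,\qquad R_j=\chi\widetilde P_j+\nabla^*F+R',\tag{18}$$
where (17) gives
$$\|\widetilde P_j\|\le CL^{-2},\qquad\|F\|\le CL^{-2}\sqrt{\log2j},\qquad\|R'\|\le CL^{-3}\sqrt{\log2j}.\tag{19}$$

**Smoothing the remainder** The spectrum of $A$ lies in $[0,5D]$. By (16) and $A\ge\lambda\nabla^*\nabla$,
$$\|p_j(A)\|\le1,\qquad\|p_j(A)\nabla^*\|\le C/j.$$
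Let $l=\lceil j^{1/3}\rceil$. By (17), $\|\widetilde P_j-\widetilde P_l\|\le CL^{-2}/l$. The field $\chi\widetilde P_l$ is centered and $(l+1)$-local. Lemma 3 with $N=j$ therefore gives
$$\|p_j(A)(\chi\widetilde P_l)\|\le CL^{-2}\sqrt{l/j}.$$
Together with (19), this yields
$$\|p_j(A)R_j\|\le CL^{-2}\Big(\frac1l+\sqrt{\frac lj}+\frac{\sqrt{\log2j}}j\Big)\le CL^{-2}j^{-1/3}.\tag{20}$$

**The solver** Define $Z_j=X_j-q_j(A)R_j$. Since $R_j\in\mathcal S$ is $(j+1)$-local, $Z_j$ belongs to $\mathcal V_{2j}\cap\mathcal S$. By (18),
$$AZ_j=\kappa_j\chi+i\chi\psi_j+p_j(A)R_j.\tag{21}$$
For $j$ larger than a constant, (17) and (20) imply
$$\|\mathbb EAZ_j\|\ge\tfrac12L^{-2},\qquad\|AZ_j-\mathbb EAZ_j\|\le C\big(L^{-1}j^{-1-D/2}+L^{-2}j^{-1/3}\big).$$

Take $j=\lfloor k/2\rfloor-1$, so that $Z_j\in\mathcal W_k$ by Property 1. Then (12) gives
$$\omega_k\le C\big(L^2k^{-D-2}+k^{-2/3}\big).$$
The first term dominates when $k\le L^\beta$. The remaining bounded values of $k$ are covered by (13). This completes the proof of Theorem 2. ∎

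### B.7 Proofs of Corollary 2 and Theorem 3

Let $J=\lfloor L^\beta\rfloor$. Since $\beta(D+2)>2$, (3) gives $\varepsilon_J\to0$.

**Proof of Corollary 2.** If $k\le J$, then $k/L\le J/L\to0$. If $k>J$, then $\varepsilon_k\le\varepsilon_J\to0$. In both cases the right side of (4) is $o(1)\|U^*\|$, uniformly in $k$. This proves the formula for the error. Items 1 and 2 follow from (3) and the monotonicity of $\varepsilon_k$.

For item 3, divide (4) by $1-\varepsilon_k$ and use (3):
$$\operatorname{err}\Big(\frac{U_k^{\rm res}}{1-\varepsilon_k}\Big)\le C\sqrt{\frac{k\,\omega_k}L}\le C\sqrt{\frac L{k^{D+1}}}\longrightarrow0.$$
Both fields have mean zero when pooled over nodes and media. Their correlation is thus the cosine of the angle between them, and it tends to 1. ∎

**Proof of Theorem 3.** Write $\|U\|_A^2=\langle U,AU\rangle$. Then $\|U\|\le L\|U\|_A$ and $\|U\|_A\le L\|AU\|$. Let $\tau=L^2\kappa_J\ge1$.

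By (17), (20) and (21), $\|AZ_J-\tau b\|=o(L^{-2})$. Hence $\|Z_J-\tau U^*\|_A=o(1/L)$.

By (16), $\sqrt t\,q_J(t)\le CJ$. With (19), this gives
$$\|Z_J-X_J\|_A\le CJ\|R_J\|\le CJL^{-2}\sqrt{\log L}=o(1/L).$$
Therefore
$$\|X_J-\tau U^*\|_A=o(1/L).\tag{22}$$

Since $\|X_J-\chi\|=\|\phi_J\|=o(1)$, (22) shows that the deterministic field $\chi/\tau\in\mathcal W_1$ has error $o(1)$. This proves the assertion about $U_k^{\rm sup}$.

Up to a constant, the expected energy equals $\frac12\|U-U^*\|_A^2$. For $k\ge3$, let $j=\min(k-2,J)$, so that $X_j/\tau\in\mathcal W_k$. By (17),
$$\|X_J-X_j\|_A\le C\|\nabla(\phi_J-\phi_j)\|+CL^{-1}\|\phi_J-\phi_j\|\le CL^{-1}j^{-D/2}+o(1/L).$$
Combining this with (22),
$$\|U_k^{\rm en}-U^*\|\le L\,\|X_j/\tau-U^*\|_A\le Ck^{-D/2}+o(1).$$
For $k\le2$, comparison with the zero field gives $\|U_k^{\rm en}-U^*\|\le L\|U^*\|_A\le1$. Since $\|U^*\|\ge c$, the theorem follows. ∎
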